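\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Sharp integrability thresholds for singular backward\\ stochastic Volterra integral equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Zheng proved that singular backward stochastic Volterra integral equations in Hilbert spaces are well posed for square integrable free terms. For two of their kernels, we determine how far this moment condition can be lowered. Let $\xi$ be the $L^2(0,T)$-norm of the free term. Suppose that the generator is Lipschitz in $Z(s,t)$ with kernel $\gamma(s-t)^{\alpha-1}/\Gamma(\alpha)$, $\frac12<\alpha<1$, and in the other unknowns with multiples of this kernel. Then an adapted M-solution exists if $\xi\exp(\mu(\log^+\xi)^{1/(2\alpha)})$ is integrable for some $\mu>T(2\gamma^2/T)^{1/(2\alpha)}$. If all three Lipschitz kernels equal $(s-t)^{-1/2}|\log(s-t)|^{-1}$ and $T<1$, the corresponding function grows like $\xi^{1+\mu/(\log\log\xi)^2}$ and the condition is $\mu>2\pi$. In both cases the solution is unique in an Orlicz class of the same type, and for each $\mu$ below the threshold we construct an equation with no integrable M-solution. Solvability at the threshold itself is left open.
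\end{abstract}

\section{Introduction}

Fix $T>0$ and two nonzero separable real Hilbert spaces $H$ and $V$, and write $\mathcal L_2^0$ for the Hilbert--Schmidt operators from $V$ to $H$. Let $W$ be a cylindrical Brownian motion on $V$, let $(\cF_t)$ be its augmented filtration, and put $\E_t=\E[\,\cdot\,|\cF_t]$. We consider the backward stochastic Volterra integral equation (BSVIE)
\begin{equation}\label{bsvie}
Y(t)=\psi(t)+\int_t^T g(t,s,Y(s),Z(t,s),Z(s,t))\,ds-\int_t^T Z(t,s)\,dW(s),\qquad t\in[0,T].
\end{equation}
Our question is how much integrability the free term $\psi$ needs when the Lipschitz coefficients of the generator $g$ blow up on the diagonal $s=t$.

Equation \eqref{bsvie} extends the backward stochastic differential equations (BSDEs) of Pardoux--Peng \cite{PP}. A special case was studied by Lin \cite{Lin}. The general form and the notion of adapted M-solution are due to Yong \cite{Y06,Y08}. Hamaguchi \cite{Ham} treated singular convolution kernels on an infinite horizon. Wang--Zheng \cite{WZ} proved well-posedness in Hilbert spaces for a class of kernels that contains every square integrable convolution kernel, assuming $\E\int_0^T|\psi|^2dt<\infty$. A mean-field version is studied in \cite{AM}. For free terms in $L^p$, $1<p<2$, in finite dimensions, see Wang \cite{Wang} and, for generators independent of $Z(s,t)$, Popier \cite{Pop}.

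More is known for BSDEs. Lipschitz BSDEs are well posed in $L^p$ for every $p>1$ \cite{BDHPS}. For scalar BSDEs with Lipschitz constant $\gamma$ in $z$, Hu--Tang \cite{HT} showed that $L\exp(\mu\sqrt{2\log(1+L)})$-integrability of the terminal value gives existence if $\mu>\gamma\sqrt T$, and does not if $\mu<\gamma\sqrt T$. Buckdahn--Hu--Tang \cite{BHT} proved uniqueness, and Fan--Hu \cite{FH} settled the critical case. These three papers are the closest to ours. We know of no result of this kind for singular BSVIEs.

The following two kernels from \cite{WZ} are our main examples.

\begin{example}\label{exF}
The fractional kernel $\gamma u^{\alpha-1}/\Gamma(\alpha)$, with $u=s-t$ and $\frac12<\alpha<1$, multiplies $Z(s,t)$ in the adjoint equations of Caputo fractional stochastic evolution equations \cite[Section 3.3]{WZ}.
\end{example}

\begin{example}\label{exL}
For $T<1$, the kernel $h(u)=u^{-1/2}/\log(1/u)$ belongs to $L^2(0,T)$ and to no $L^{2+\e}(0,T)$. In \cite[Remark 3.1]{WZ} it is used for all three Lipschitz coefficients, to show that the assumptions there are weaker than those of \cite{Y08}.
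\end{example}

Put $N(\psi)=(\int_0^T|\psi(t)|^2dt)^{1/2}$. We study conditions of the form $\E\Phi(N(\psi))<\infty$ and obtain the following results.

\begin{itemize}
\item \emph{Fractional kernels.} Let the Lipschitz kernel for $Z(s,t)$ be that of Example \ref{exF}, and let the other two be bounded by multiples of it. The relevant functions and the threshold are
\[
\Phi_\mu(x)=x\exp\big(\mu(\log^+x)^{1/(2\alpha)}\big),\qquad \mu_*=T(2\gamma^2/T)^{1/(2\alpha)}.
\]
For $\mu>\mu_*$ every such equation has an M-solution, unique in an Orlicz class. For $\mu<\mu_*$ existence can fail (Theorem \ref{main}). In particular, the Hu--Tang condition is insufficient whatever its parameter. Formally setting $\alpha=1$ in our formula returns their threshold.

\item \emph{The logarithmic kernel.} If all three kernels equal $h$, the same statements hold with $\Phi_\mu(x)$ comparable to $x^{1+\mu/(\log\log x)^2}$ at infinity and $\mu_*=2\pi$, for every $T<1$ (Theorem \ref{main}).

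\item \emph{All completely monotone kernels at once.} A condition with $\Phi(x)/x\ge1$ nondecreasing gives existence for all square integrable completely monotone kernels if and only if $\Phi$ dominates some power $x^p$, $p>1$, at infinity (Corollary \ref{all}).
\end{itemize}

The following heuristic explains the thresholds. Let $\hat k$ be the Laplace transform of the kernel in front of $Z(s,t)$. A Brownian motion stays near a line of slope $v$ with probability about $e^{-v^2T/2}$. A free term supported on this event is amplified by about $e^{\lambda T}$, where $v\hat k(\lambda)=1$. The main work is to prove that no generator produces a substantially larger amplification. We use Itô's formula with a martingale weight to separate the part of $Z(s,t)$ that behaves like such a slope. That part is controlled path by path through a deterministic Volterra inequality, and the remainder is small.

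Several tools are borrowed. Powers of martingales are classical weights in martingale inequalities \cite{Gar}, and our Itô inequality is a weighted form of the one in \cite{BDHPS}. Writing the kernel as a mixture of exponentials is the device behind Markovian lifts \cite{CC}. The passage from $L^p$ to Orlicz classes follows Yano's extrapolation \cite{Yano}. The form of the uniqueness class and the use of short time intervals follow \cite{BHT}. The counterexamples use a one-sided version of Yong's duality principle \cite{Y08}.

Section 2 fixes the notation. Section 3 proves an upper and a lower bound for completely monotone kernels, and Section 4 matches them in the two examples. Section 5 lists what remains open. The Appendix proves the deterministic inequality.

\section{Preliminaries}

Free terms are $H$-valued and $\mathcal B([0,T])\otimes\cF_T$-measurable. In a pair $(Y,Z)$, the process $Y$ is $H$-valued and progressive. The process $Z(t,s)$, $(t,s)\in[0,T]^2$, is $\mathcal L_2^0$-valued and measurable for the product of the Borel $\sigma$-field in $t$ and the progressive $\sigma$-field in $(s,\omega)$. We put
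\[
N(Y,Z)=\Big(\int_0^T|Y(t)|^2dt+\int_0^T\!\!\int_0^T|Z(t,s)|^2ds\,dt\Big)^{1/2},
\qquad \cH^p=\{(Y,Z):\E N(Y,Z)^p<\infty\}.
\]
Thus $N(\psi)$ and $N(Y,Z)$ are random variables. An \emph{M-solution} is a pair in $\cH^1$ that satisfies, for almost every $t$, both \eqref{bsvie} and
\begin{equation}\label{M}
Y(t)=\E Y(t)+\int_0^tZ(t,s)\,dW(s).
\end{equation}
For $q\ge1$ we write $\|\cdot\|_{(q)}$ for the norm of $L^{1+1/q}(\Omega)$. It is nonincreasing in $q$. The letter $C$ denotes a constant that may change from line to line and never depends on $q$.

Let $a,b,c\in L^2(0,T)$ be nonnegative. We denote by $\cG(a,b,c)$ the set of measurable generators, progressive in $s$, such that $g(t,s,0,0,0)=0$ and
\[
|g(t,s,y,z_1,z_2)-g(t,s,y',z_1',z_2')|\le a(s-t)|y-y'|+b(s-t)|z_1-z_1'|+c(s-t)|z_2-z_2'|.
\]
A nonzero $g(t,s,0,0,0)$ can be moved into the free term. We set $B(u)=\int_0^ub(r)^2dr$. The next statement is the convolution case of \cite[Theorem 3.3]{WZ}.

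\begin{theorem}[Wang--Zheng]\label{WZ}
If $g\in\cG(a,b,c)$ and $N(\psi)\in L^2(\Omega)$, then \eqref{bsvie} has exactly one M-solution $S_g\psi$ in $\cH^2$. Moreover, $\E N(S_g\psi-S_g\psi')^2\le C\,\E N(\psi-\psi')^2$.
\end{theorem}

If $(Y,Z)$ and $(Y',Z')$ are M-solutions for the same $g$, their difference is an M-solution with free term $\psi-\psi'$ and generator
\[
g\big(t,s,Y'(s)+y,Z'(t,s)+z_1,Z'(s,t)+z_2\big)-g\big(t,s,Y'(s),Z'(t,s),Z'(s,t)\big).
\]
This generator again belongs to $\cG(a,b,c)$. Hence estimates that are uniform over $\cG(a,b,c)$ also apply to differences.

We need two consequences of the Doob and Burkholder--Davis--Gundy inequalities in the Hilbert spaces $H$ and $L^2(0,T;H)$ (see \cite{MR}). First, if $(Y,Z)\in\cH^2$ satisfies \eqref{M}, then
\begin{equation}\label{bdg}
\Big\|\Big(\int_0^t|Z(t,s)|^2ds\Big)^{\frac12}\Big\|_{(q)}\le Cq\|Y(t)\|_{(q)},\qquad
\Big\|\Big(\int_0^T\!\!\int_0^t|Z(t,s)|^2ds\,dt\Big)^{\frac12}\Big\|_{(q)}\le Cq\|N(Y)\|_{(q)}.
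\end{equation}
Second, the map
\begin{equation}\label{F}
F_g(Y,Z)(t)=Y(t)-\int_t^Tg(t,s,Y(s),Z(t,s),Z(s,t))\,ds+\int_t^TZ(t,s)\,dW(s)
\end{equation}
is Lipschitz from $\cH^p$ to $L^p(\Omega;L^2(0,T;H))$, uniformly in $p\in[1,2]$. Here the $ds$-integral is estimated pathwise by the Cauchy--Schwarz inequality. Equation \eqref{bsvie} reads $F_g(Y,Z)=\psi$, and both it and \eqref{M} pass to limits in $\cH^1$.

Let $\mathscr K$ be the set of nonzero completely monotone kernels $k(u)=\int_{[0,\infty)}e^{-xu}\,m(dx)$, $m\ge0$, that belong to $L^2(0,T)$. Put
\[
\hat k(\lambda)=\int_0^\infty e^{-\lambda u}k(u)\,du=\int\frac{m(dx)}{x+\lambda},\qquad
\Lambda(q)=\sup_{\lambda>0}\Big(\lambda-\frac1{2q\,\hat k(\lambda)^2}\Big).
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{small}
\lambda\hat k(\lambda)^2\le\int_0^\infty e^{-\lambda u}k(u)^2du\longrightarrow0\qquad(\lambda\to\infty),
\end{equation}
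so $\Lambda(q)$ is finite.

\begin{example}\label{kernels}
(i) The kernel $k(u)=\gamma u^{\alpha-1}/\Gamma(\alpha)$, $\frac12<\alpha<1$, belongs to $\mathscr K$, and
\begin{equation}\label{LamF}
\hat k(\lambda)=\gamma\lambda^{-\alpha},\qquad
\Lambda(q)=\Big(1-\frac1{2\alpha}\Big)\Big(\frac{\gamma^2q}{\alpha}\Big)^{1/(2\alpha-1)}.
\end{equation}

(ii) Take $m(dx)=\gamma(\pi x)^{-1/2}(\log x)^{-1}\one_{\{x\ge2\}}dx$. Two applications of Karamata's Abelian theorem \cite[Section 1.7]{BGT} give
\begin{equation}\label{LamL}
k(u)\sim\gamma h(u)\quad(u\to0),\qquad
\hat k(\lambda)\sim\frac{\gamma\sqrt\pi}{\sqrt\lambda\,\log\lambda}\quad(\lambda\to\infty).
\end{equation}
In particular $k\in\mathscr K$.
\end{example}

\section{Backward Volterra systems with completely monotone kernels}

Section 3.1 bounds the solution in $L^p$ for $p$ close to $1$. Section 3.2 constructs equations without solutions.

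\subsection{An a priori estimate}

We make the following assumption.

\medskip
\textbf{(H3.1)} There are $k\in\mathscr K$ with $k(0+)=\infty$ and a constant $C_0$ such that $a+b+c\le C_0k$ on $(0,T]$ and $\limsup_{u\to0}c(u)/k(u)\le1$.
\medskip

We say that $(g,\psi)$ is \emph{carried by} an interval $I$ if $g(t,\cdot)$ and $\psi(t)$ vanish for $t\notin I$. Then $Y(t)$ also vanishes for $t\notin I$. Every pair $(g,\psi)$ is carried by $[0,T]$.

\begin{theorem}\label{upper}
Let {\rm(H3.1)} hold and let $\sigma>1$. There are positive constants $C,q_0,\beta_0,\e_0$, depending only on $\sigma,T,a,b,c,k$, with the following property. Suppose that $q\ge q_0$, $\beta\ge\beta_0$ and $\delta\in(0,T]$ satisfy
\begin{equation}\label{cond}
\beta\ge\Lambda(\sigma q),\qquad
\int_0^Ta(u)e^{qB(u)/2-\beta u}du\le\e_0,\qquad
q\int_0^\delta k(u)^2du\le\e_0.
\end{equation}
If $g\in\cG(a,b,c)$, $N(\psi)\in L^2(\Omega)$, and $(g,\psi)$ is carried by an interval of length at most $\tau$, then
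\begin{equation}\label{est}
\|N(S_g\psi)\|_{(q+1)}\le k(\delta)\,e^{\beta\tau+Cq}\,\|N(\psi)\|_{(q)}.
\end{equation}
\end{theorem}

For each $q$, condition \eqref{cond} holds when $\beta$ is large and $\delta$ is small. The essential feature is that $\sigma$ may be arbitrarily close to $1$.

The proof uses four lemmas. Let $q\ge1$, $p=1+1/q$ and $\rho\in[p,2]$. Let $\zeta\in L^2(\Omega)$ be $\cF_T$-measurable and bounded below by a positive constant. Define
\begin{equation}\label{weight}
L_t=\E_t\zeta^p,\qquad w_t=L_t^{1/p},\qquad w_*=\sup_{t\le T}w_t,\qquad
[\xi]_t=\big(\E\, w_t^{p-\rho}|\xi|^\rho\big)^{1/\rho}.
\end{equation}
By martingale representation, $dL=pL\langle\theta,dW\rangle$ for a progressive $V$-valued $\theta$ with $\int_0^T|\theta|^2dt<\infty$ almost surely. The process $w^{p-\rho}$ is bounded.

\begin{lemma}\label{ito}
Let $dM=-f\,ds+z\,dW$ in $H$, and let $R=(|M|^2+\e^2)^{1/2}$ with $\e>0$. The drift of $\phi=w^{p-\rho}R^\rho$ is at least
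\[
\frac\rho2\,w^{p-\rho}R^{\rho-2}\Big(\frac{|z|^2}q+(\rho-p)\big(|z|-R|\theta|\big)^2-2R|f|\Big).
\]
\end{lemma}

\begin{proof}
Put $v=z^*M/R$, so that $|v|\le|z|$. Itô's formula gives
\begin{align*}
dR^\rho&=\tfrac\rho2R^{\rho-2}\big(|z|^2-(2-\rho)|v|^2-2\langle M,f\rangle\big)ds+\rho R^{\rho-1}\langle v,dW\rangle,\\
dw^{p-\rho}&=(\rho-p)\,w^{p-\rho}\big(\tfrac\rho2|\theta|^2ds-\langle\theta,dW\rangle\big).
\end{align*}
The drift of the product is $\frac\rho2w^{p-\rho}R^{\rho-2}$ times
\[
|z|^2-(2-\rho)|v|^2+(\rho-p)\big(R^2|\theta|^2-2R\langle v,\theta\rangle\big)-2\langle M,f\rangle.
\]
Now use $|v|\le|z|$ and $\rho-1=1/q+(\rho-p)$.
\end{proof}

In every application $\E\sup|M|^2<\infty$. Then $\sup\phi$ is integrable, and we may take expectations after localization.

\begin{lemma}\label{bsde}
Let $dM=-f\,ds+z\,dW$ on $[t,T]$, where $|f(s)|\le b(s-t)|z(s)|+f_0(s)$ and $f_0\ge0$ is progressive. Suppose that $\sup|M|^2$, $\int_t^T|z|^2ds$ and $(\int_t^Tf_0\,ds)^2$ are integrable.
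\begin{itemize}
\item[\rm(i)] We have $\displaystyle[M_t]_t\le e^{qB(T)/2}[M_T]_T+\int_t^Te^{qB(s-t)/2}[f_0(s)]_s\,ds$.
\item[\rm(ii)] If $\rho=2$, then $\displaystyle\Big(\int_t^T[z(s)]_s^2\,ds\Big)^{1/2}\le e^{Cq}\Big([M_T]_T+\int_t^T[f_0(s)]_s\,ds\Big)$.
\item[\rm(iii)] If $M_T=0$ and every $f_0(s)$ is $\cF_t$-measurable, then
\[
|M_t|\le\int_t^Te^{B(s-t)/2}f_0(s)\,ds,\qquad \E_t\int_t^T|z|^2ds\le C\Big(\int_t^Tf_0\,ds\Big)^2.
\]
\end{itemize}
\end{lemma}

\begin{proof}
In (i) and (ii) we may assume that the right-hand side is finite. Put $n(r)=e^{qB(r-t)/2}(\E\phi_r)^{1/\rho}$. Lemma \ref{ito}, the inequality $2Rb|z|\le|z|^2/q+qb^2R^2$ and Hölder's inequality yield
\[
n(r)^\rho\le n(T)^\rho+\rho\int_r^Tn(s)^{\rho-1}e^{qB(s-t)/2}[f_0(s)]_s\,ds=:D(r).
\]
Hence $-(D^{1/\rho})'(r)\le e^{qB(r-t)/2}[f_0(r)]_r$ almost everywhere. Integrate and let $\e\to0$. This shows that the right-hand side of (i) bounds $[M_r]_r$ for every $r\in[t,T]$.

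For (ii), use instead $2Rb|z|\le|z|^2/(2q)+2qb^2R^2$. We obtain
\[
\frac1{2q}\int_t^T[z(s)]_s^2ds\le[M_T]_T^2+2qB(T)\sup_r[M_r]_r^2+2\sup_r[M_r]_r\int_t^T[f_0(s)]_s\,ds,
\]
and we insert the bound just proved.

For (iii), repeat both computations with $\zeta=1$, $q=1$, $\rho=2$, and with $\E_t$ in place of $\E$. The conditional $L^2$-norm of $f_0(s)$ is $f_0(s)$ itself.
\end{proof}

\begin{lemma}\label{split}
Let $g\in\cG(a,b,c)$, $N(\psi)\in L^2(\Omega)$ and $(Y,Z)=S_g\psi$. For $t<s$ put
\[
U(t)=\Big(|Y(t)|-\int_t^Te^{B(s-t)/2}c(s-t)|Z(s,t)|\,ds\Big)^+,\qquad
\Xi(s,t)=\big(|Z(s,t)|-|\theta_t|\,|\E_tY(s)|\big)^+.
\]
The following inequalities hold for almost all $t$ and $s$. For every $\rho\in[p,2]$,
\begin{equation}\label{U}
[U(t)]_t\le e^{Cq}[\psi(t)]_T+\int_t^Te^{qB(s-t)/2}a(s-t)[Y(s)]_s\,ds.
\end{equation}
For $\rho=2$,
\begin{gather}
\int_0^s[Z(s,t)]_t^2\,dt\le q\,[Y(s)]_s^2,\label{Zlow}\\
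\Big(\E\,w_*^{p-2}\!\int_t^T|Z(t,s)|^2ds\Big)^{\frac12}\le e^{Cq}\Big([\psi(t)]_T+\int_t^Ta(s-t)[Y(s)]_s\,ds+\Big[\int_t^Tc(s-t)|Z(s,t)|\,ds\Big]_t\Big).\label{Zup}
\end{gather}
For $\rho=4/3$ and $q\ge6$, with the convention $0/0=0$,
\begin{equation}\label{Xi}
[\E_tY(s)]_t\le[Y(s)]_s,\qquad
\E\int_0^sw_t^{p-4/3}\frac{\Xi(s,t)^2}{|\E_tY(s)|^{2/3}}\,dt\le9\,[Y(s)]_s^{4/3}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $t$ and set
\[
M_r=Y(t)-\int_t^rg(t,s,Y(s),Z(t,s),Z(s,t))\,ds+\int_t^rZ(t,s)\,dW(s),
\]
so that $M_T=\psi(t)$. Let $(M',z')$ be the square integrable solution of the BSDE on $[t,T]$ with terminal value $\psi(t)$ and generator $z\mapsto g(t,s,Y(s),z,0)$. It exists because the Lipschitz coefficient $b(\cdot-t)$ is deterministic and square integrable \cite[Lemma 3.4]{WZ}.

Apply parts (i) and (ii) of Lemma \ref{bsde} to $(M',z')$, with $f_0(s)=a(s-t)|Y(s)|$. Apply part (iii) to $(M-M',Z(t,\cdot)-z')$, with the $\cF_t$-measurable function $f_0(s)=c(s-t)|Z(s,t)|$. This gives $U(t)\le|M_t'|$, and hence \eqref{U}. Since $w_*^{p-2}\le w_r^{p-2}$ for every $r$, it also gives \eqref{Zup}.

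Next fix $s$ and apply Lemma \ref{ito} to the martingale $t\mapsto\E_tY(s)$, whose integrand is $Z(s,t)$ by \eqref{M}. Letting $\e\to0$ with Fatou's lemma gives \eqref{Zlow} and \eqref{Xi}. For the constant in \eqref{Xi}, note that $\frac\rho2(\rho-p)\ge\frac19$.
\end{proof}

The last lemma is deterministic and is proved in the Appendix. Its constant does not depend on the function $\vartheta$.

\begin{lemma}\label{det}
Let $K\in\mathscr K$, $\beta,\eta>0$ and $r\in(0,1)$. Suppose that $x\hat K(\beta+x^2)\le r$ for all $x\ge0$. For a nonnegative $\vartheta\in L^2(0,T)$ define
\[
J_\eta f(t)=\vartheta(t)\int_t^TK(s-t)\exp\Big(-\beta(s-t)-(1+\eta)\int_t^s\vartheta^2\Big)f(s)\,ds.
\]
Then, for $n\ge1$, the norm of $J_\eta^n$ on $L^{4/3}(0,T)$ is at most $C_\eta r^{n-1}$, where $C_\eta$ depends only on $\eta$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{upper}]
Write $(Y,Z)=S_g\psi$, $\sigma_1=\sigma^{1/7}$ and $\eta=(\sigma_1-1)/2$. Take $q_0=8\sigma_1/\eta$, which exceeds $6$. By (H3.1) there is a constant $C_1$ such that $k_1=\sigma_1k+C_1\in\mathscr K$ dominates $e^{B/2}c$ on $(0,T]$. Since $\lambda\hat k(\lambda)\to k(0+)=\infty$, we may choose $\beta_0$ so that $\hat k_1\le\sigma_1^2\hat k$ on $[\beta_0,\infty)$.

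In Steps 1--3 we take $\rho=4/3$ and $\zeta=N(\psi)+\e$ with $\e>0$, and we use the norm
\[
\|y\|_\beta=\Big(\int_0^T\big(e^{\beta t}[y(t)]_t\big)^{4/3}dt\Big)^{3/4}.
\]
It is finite for $y=Y$. By the definitions of $U$ and $\Xi$,
\begin{equation}\label{basic}
|Y|\le U+\mathcal R+\mathcal D|Y|,
\end{equation}
where
\[
\mathcal R(t)=\int_t^Tk_1(s-t)\,\Xi(s,t)\,ds,\qquad
\mathcal Dy(t)=|\theta_t|\int_t^Tk_1(s-t)\,\E_ty(s)\,ds.
\]

\emph{Step 1: the remainder $\mathcal R$.} Put $k_\beta=e^{-\beta(s-t)}k_1(s-t)$, $y_\beta=e^{\beta s}|\E_tY(s)|$, $\Xi_\beta=e^{\beta s}\Xi(s,t)$ and $\kappa(\beta)^2=\int_0^Te^{-2\beta u}k_1(u)^2du$. Hölder's inequality with exponents $4,4,2$ gives
\[
e^{\beta t}\mathcal R(t)\le\kappa(\beta)^{1/2}\Big(\int_t^Tk_\beta^2\,y_\beta^{4/3}ds\Big)^{1/4}\Big(\int_t^Ty_\beta^{-2/3}\,\Xi_\beta^2\,ds\Big)^{1/2}.
\]
By \eqref{Xi}, the integrals of the two brackets against $w_t^{p-4/3}d\P\,dt$ are at most $\kappa(\beta)^2\|Y\|_\beta^{4/3}$ and $9\|Y\|_\beta^{4/3}$, respectively. Raise the inequality to the power $4/3$, integrate, and apply Hölder's inequality with exponents $3$ and $3/2$. We get
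\begin{equation}\label{rem}
\|\mathcal R\|_\beta\le3\kappa(\beta)\|Y\|_\beta.
\end{equation}
This constant does not depend on $q$, and it tends to $0$ as $\beta\to\infty$.

\emph{Step 2: the powers of $\mathcal D$.} Set $\vartheta=|\theta|/\sqrt{2\sigma_1q}$ and $K=\sqrt{2\sigma_1q}\,k_1$. The condition $\beta\ge\Lambda(\sigma q)$ implies $2\sigma qx^2\hat k(\beta+x^2)^2\le1$. Hence $x\hat K(\beta+x^2)\le1/\sigma_1$, and Lemma \ref{det} applies to almost every path of $\vartheta$ with $r=1/\sigma_1$.

Let $d\Q=(L_T/L_0)\,d\P$. By Girsanov's theorem,
\[
M^{\Q}_t=\int_0^t\langle\theta,dW\rangle-p\int_0^t|\theta|^2ds
\]
is a $\Q$-local martingale with quadratic variation $\int_0^t|\theta|^2ds$. Moreover, $\log(w_t/w_0)=M^{\Q}_t+\frac p2\int_0^t|\theta|^2ds$. Put $\mathcal E_t=\exp(-M_t^{\Q}/q-\eta\int_0^t\vartheta^2)$. Since $p|\theta|^2/(2q)\ge(1+2\eta)\vartheta^2$,
\begin{equation}\label{ratio}
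\Big(\frac{w_t}{w_s}\Big)^{1/q}\le\frac{\mathcal E_s}{\mathcal E_t}\exp\Big(-(1+\eta)\int_t^s\vartheta^2\Big),\qquad t\le s.
\end{equation}
The power $\mathcal E^l$ with $l=\eta q/\sigma_1\ge8$ is a positive $\Q$-local martingale. Therefore $\mathcal E_t^*=\sup_{s\ge t}\mathcal E_s/\mathcal E_t$ satisfies $\Q(\mathcal E_t^*>x\,|\,\cF_t)\le x^{-8}$ for $x\ge1$. It follows that $\E_t^{\Q}(\mathcal E_t^*)^4\le2$.

For a progressive $y\ge0$ put $\tilde y(t)=e^{\beta t}y(t)/w_t$. Then
\[
\|y\|_\beta^{4/3}=L_0\,\E^{\Q}\int_0^T\tilde y^{4/3}dt,\qquad
\frac{\E_ty(s)}{w_t}=\E_t^{\Q}\Big[\Big(\frac{w_t}{w_s}\Big)^{1/q}\frac{y(s)}{w_s}\Big].
\]
By \eqref{ratio}, $\widetilde{\mathcal Dy}(t)\le\E_t^{\Q}[\mathcal E_t^{-1}J_\eta(\mathcal E\tilde y)(t)]$. The kernel of $J_\eta$ at $(t,s)$ is nonnegative and $\cF_s$-measurable. The tower property and Hölder's inequality thus give
\[
\widetilde{\mathcal D^ny}(t)\le\E_t^{\Q}\big[\mathcal E_t^{-1}J_\eta^n(\mathcal E\tilde y)(t)\big]
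\le\E_t^{\Q}\big[\mathcal E_t^*\,J_\eta^n\tilde y(t)\big]
\le2^{1/4}\big(\E_t^{\Q}(J_\eta^n\tilde y(t))^{4/3}\big)^{3/4}.
\]
Lemma \ref{det} now yields
\begin{equation}\label{powers}
\|\mathcal D^ny\|_\beta\le2^{1/4}C_\eta\,\sigma_1^{1-n}\|y\|_\beta.
\end{equation}

\emph{Step 3: an $L^p$ bound for $Y$.} Iterating \eqref{basic} and using \eqref{powers}, we obtain $\|Y\|_\beta\le C_2(\|U\|_\beta+\|\mathcal R\|_\beta)$, where $C_2$ depends only on $\sigma$. Let $(g,\psi)$ be carried by $[t_0,t_0+\tau]$. Since $w_T=\zeta\ge N(\psi)$, we have $\int_0^T[\psi(t)]_T^{4/3}dt\le T^{1/3}L_0$. By \eqref{U}, \eqref{cond} and Young's convolution inequality,
\[
\|U\|_\beta\le e^{\beta(t_0+\tau)+Cq}L_0^{3/4}+\e_0\|Y\|_\beta.
\]
Choose $\e_0$ small and $\beta_0$ large so that $C_2(\e_0+3\kappa(\beta_0))\le\frac12$. By \eqref{rem}, the terms containing $\|Y\|_\beta$ can then be absorbed. As $Y$ vanishes before $t_0$, we find
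\[
\Big(\E^{\Q}\int_0^T(|Y|/w)^{4/3}dt\Big)^{3/4}\le e^{\beta\tau+Cq}.
\]
Now $\E\int_0^T|Y|^pdt=L_0\E^{\Q}\int_0^T(|Y|/w)^pdt$ and $p<4/3$. Hölder's inequality and the limit $\e\to0$ give
\begin{equation}\label{Lp}
\Big(\E\int_0^T|Y|^pdt\Big)^{1/p}\le e^{\beta\tau+Cq}\|N(\psi)\|_{(q)}.
\end{equation}

\emph{Step 4: square integrability in time.} Put $\chi=\one_{\{s-t\le\delta\}}$ and
\[
g_\delta(t,s,y,z_1,z_2)=g(t,s,\chi y,z_1,\chi z_2).
\]
Then $g_\delta\in\cG(a_\delta,b,c_\delta)$, where $a_\delta=a\one_{(0,\delta]}$ and $c_\delta=c\one_{(0,\delta]}$. Moving $g-g_\delta$ into the free term, we have $(Y,Z)=S_{g_\delta}\psi_\delta$ with
\[
|\psi_\delta(t)-\psi(t)|\le C_0k(\delta)\int_t^T\big(|Y(s)|+|Z(s,t)|\big)ds.
\]
By Minkowski's inequality,
\[
N(\psi_\delta)\le N(\psi)+Ck(\delta)\int_0^T\Big(|Y(s)|+\Big(\int_0^s|Z(s,t)|^2dt\Big)^{1/2}\Big)ds.
\]
So \eqref{bdg}, \eqref{Lp} and $k(\delta)\ge k(T)>0$ imply
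\begin{equation}\label{psid}
\|N(\psi_\delta)\|_{(q)}\le k(\delta)e^{\beta\tau+Cq}\|N(\psi)\|_{(q)}.
\end{equation}

We apply Lemma \ref{split} to $(g_\delta,\psi_\delta)$, now with $\rho=2$ and with the weight \eqref{weight} built from $\zeta=N(\psi_\delta)+\e$. Then $\int_0^T[\psi_\delta(t)]_T^2dt\le L_0$. Put $\Upsilon^2=\int_0^T[Y(t)]_t^2dt<\infty$. By \eqref{Zlow} and \eqref{cond},
\[
\int_0^T\Big[\int_t^Tc_\delta(s-t)|Z(s,t)|\,ds\Big]_t^2dt\le q\,\Upsilon^2\int_0^\delta c^2du\le C_0^2\e_0\Upsilon^2.
\]
We may assume $C_0^2\e_0\le1$. Then $qB(\delta)\le1$ and $\int_0^\delta a\,du\le C_0\sqrt{T\e_0}$. Hence \eqref{U} gives
\[
\Upsilon\le e^{Cq}L_0^{1/2}+C\sqrt{\e_0}\,\Upsilon,
\]
with $C$ independent of $\e_0$. After decreasing $\e_0$, we have $\Upsilon\le e^{Cq}L_0^{1/2}$. Together with \eqref{Zlow} and \eqref{Zup}, this proves
\[
\E\big[w_*^{p-2}N(Y,Z)^2\big]\le A^2L_0,\qquad A=e^{Cq}.
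\]
For $x>0$, Doob's maximal inequality for $L$ gives
\[
\P\big(N(Y,Z)>Ax\big)\le\P(w_*>x)+\frac{x^{2-p}}{A^2x^2}\,\E\big[w_*^{p-2}N(Y,Z)^2\big]\le2L_0x^{-p}.
\]
Integrating this tail bound, we get $\|N(Y,Z)\|_{(q+1)}\le(q+1)^2A(2L_0)^{1/p}$. Let $\e\to0$ and insert \eqref{psid} to obtain \eqref{est}.
\end{proof}

\subsection{Non-existence of M-solutions}

Fix a unit vector $\mathbf e\in H$. For an integrable $\cF_T$-measurable $\xi\ge0$, consider
\begin{equation}\label{counter}
Y(t)=\xi\mathbf e+\int_t^Tc(s-t)\,|Z(s,t)|\,\mathbf e\,ds-\int_t^TZ(t,s)\,dW(s).
\end{equation}
The generator is deterministic and belongs to $\cG(0,0,c)$. The free term does not depend on $t$.

\begin{theorem}\label{lower}
Let $c\in L^2(0,T)$ and $k\in\mathscr K$ satisfy $c\ge k$ on $(0,T]$. Let $G:[0,\infty)\to[0,\infty)$ be nondecreasing. Suppose that, for some $\sigma>1$,
\begin{equation}\label{Gcond}
\liminf_{\lambda\to\infty}\frac1{\lambda T}\,G\Big(\frac{\sigma T}{2\hat k(\lambda)^2}\Big)<1.
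\end{equation}
Then there is $\xi\ge0$ with $\E[\xi e^{G(\log^+\xi)}]<\infty$ for which \eqref{counter} has no M-solution.
\end{theorem}

By positive homogeneity, there is then no M-solution for the free term $\psi=T^{-1/2}\xi\mathbf e$ either, and this free term has $N(\psi)=\xi$. The theorem follows from a quantitative lower bound.

\begin{lemma}\label{tube}
Let $c,k$ be as in Theorem \ref{lower} and let $\sigma>1$. For every sufficiently large $\lambda$ there is an event $A_\lambda\in\cF_T$ such that, for every integrable $\xi\ge0$ and every M-solution of \eqref{counter},
\begin{equation}\label{amp}
\P(A_\lambda)\ge\exp\Big(-\frac{\sigma T}{2\hat k(\lambda)^2}\Big),\qquad
\E\int_0^T|Y(t)|\,dt\ge\frac{e^{\lambda T}-1}{2\lambda}\,\E[\xi\one_{A_\lambda}].
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: parameters.} Choose $\eta\in(0,\frac14]$ with $(1+\pi^2\eta^2/4)(1-\eta)^{-4}\le\sigma$. Put
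\[
v=\frac1{(1-\eta)^2\hat k(\lambda)},\qquad \e=\frac1{\eta v},\qquad R=\frac{\eta^2v^2}4,\qquad
k_R(u)=\int_{[0,R]}e^{-xu}m(dx).
\]
By \eqref{small}, $\lambda=o(R)$ as $\lambda\to\infty$, and
\[
\hat k(\lambda)-\hat k_R(\lambda)\le2\hat k(R)=o(R^{-1/2})=o(\hat k(\lambda)).
\]
Also $2\e=\eta v/(2R)$. For large $\lambda$ we therefore have
\begin{equation}\label{par}
(1-\eta)v\hat k_R(\lambda)\ge1,\qquad v\hat k_R(\lambda)\le2,\qquad
2\e\le\frac{\eta v}{x+\lambda}\quad(0\le x\le R).
\end{equation}

\emph{Step 2: the event.} Let $W_0$ be the coordinate of $W$ along a unit vector of $V$, and let
\[
A_\lambda=\Big\{\sup_{t\le T}|W_0(t)-vt|<\e\Big\}.
\]
The Cameron--Martin formula and the symmetry $W_0\mapsto-W_0$ give $\P(A_\lambda)\ge e^{-v^2T/2}\,\P(\sup_{t\le T}|W_0(t)|<\e)$. Stop the martingale $e^{\pi^2t/(8\e^2)}\cos(\pi W_0(t)/(2\e))$ when $|W_0|$ reaches $\e$. This shows that the last probability is at least $e^{-\pi^2T/(8\e^2)}$. The first inequality in \eqref{amp} follows from the choice of $\eta$.

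\emph{Step 3: a bounded test process.} Let $T_0=T\wedge\inf\{t:|W_0(t)-vt|\ge\e\}$ and $X(t)=e^{\lambda t}\one_{\{t\le T_0\}}$. For $r\le T_0$ and $x\le R$, integration by parts gives
\[
\Big|\int_0^re^{(x+\lambda)t}\,dW_0(t)-v\,\frac{e^{(x+\lambda)r}-1}{x+\lambda}\Big|\le2\e e^{(x+\lambda)r}\le\frac{\eta v}{x+\lambda}\,e^{(x+\lambda)r}.
\]
Fix $s$, multiply by $e^{-xs}$ and integrate against $m$ over $[0,R]$. It follows that
\[
M_r^s=\int_0^rk_R(s-t)X(t)\,dW_0(t),\qquad 0\le r\le s,
\]
is a bounded martingale. With $r=s\wedge T_0$, it also follows that
\[
M_s^s\ge(1-\eta)ve^{\lambda r}\int_{[0,R]}\frac{e^{-x(s-r)}}{x+\lambda}\,m(dx)-v\hat k_R(\lambda).
\]
By \eqref{par}, $M_s^s\ge X(s)-2$, both when $s\le T_0$ and when $s>T_0$.

\emph{Step 4: duality.} Taking $\E_t$ in \eqref{counter}, we get $Y=y\mathbf e$ with
\[
y(t)=\E_t\xi+\int_t^Tc(s-t)|Z(s,t)|\,ds\ge0.
\]
For almost every $s$, the martingale $\E_ty(s)$ has an integrable supremum, because $(Y,Z)\in\cH^1$. The martingale $M^s$ and its integrand are bounded. Itô's product rule and \eqref{M} therefore give
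\[
\E\big[y(s)(X(s)-2)\big]\le\E\big[y(s)M_s^s\big]\le\E\int_0^sc(s-t)\,|Z(s,t)|\,X(t)\,dt.
\]
Integrate in $s$ and use Fubini's theorem:
\[
\E\int_0^Ty(X-2)\,ds\le\E\int_0^TX(t)\big(y(t)-\E_t\xi\big)dt.
\]
All terms are finite and $X$ is adapted, so $\E[\xi\int_0^TX\,dt]\le2\E\int_0^Ty\,dt$. On $A_\lambda$ we have $X(t)=e^{\lambda t}$ for all $t$. This proves the second inequality in \eqref{amp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Choose $0<\nu'<\nu<1$ and large $\lambda_n\ge n$ such that $G(\sigma T/(2\hat k(\lambda_n)^2))\le\nu'\lambda_nT$. Set
\[
\xi_n=e^{-\nu\lambda_nT}\,\frac{\one_{A_{\lambda_n}}}{\P(A_{\lambda_n})},\qquad \xi=\sup_n\xi_n.
\]
Since $\sum_n\E\xi_n<\infty$, the supremum is attained almost surely. By the first inequality in \eqref{amp},
\[
\E\big[\xi e^{G(\log^+\xi)}\big]\le\sum_n\E\big[\xi_ne^{G(\log^+\xi_n)}\big]\le\sum_ne^{-(\nu-\nu')\lambda_nT}<\infty.
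\]
By the second, an M-solution would satisfy $\E\int_0^T|Y|\,dt\ge e^{-\nu\lambda_nT}(e^{\lambda_nT}-1)/(2\lambda_n)$ for all $n$. The right-hand side tends to infinity, which is a contradiction.
\end{proof}

\begin{corollary}\label{all}
For a nondecreasing $G:[0,\infty)\to[0,\infty)$, the following are equivalent.
\begin{itemize}
\item[\rm(i)] Equation \eqref{bsvie} has an M-solution whenever $k\in\mathscr K$, $g\in\cG(k,k,k)$ and $\E[N(\psi)e^{G(\log^+N(\psi))}]<\infty$.
\item[\rm(ii)] $\liminf_{\ell\to\infty}G(\ell)/\ell>0$.
\end{itemize}
\end{corollary}

\begin{proof}
Under (ii), $\|N(\psi)\|_{(q)}<\infty$ for all large $q$. Assumption (H3.1) holds with the kernel $k(u)+u^{-1/4}$. By Theorem \ref{upper}, applied to differences, $S_g(\psi\one_{\{N(\psi)\le n\}})$ is a Cauchy sequence in $\cH^1$. Its limit is an M-solution.

If (ii) fails, choose $\lambda_n\ge n$ with $G(4^{n+1}T\lambda_n)\le T\lambda_n/2$. Put $k(u)=\sum_{n\ge1}2^{-n}\sqrt{\lambda_n}\,e^{-\lambda_nu}$. The series converges in $L^2(0,\infty)$, so $k\in\mathscr K$. Moreover, $\hat k(\lambda_n)^{-2}\le4^{n+1}\lambda_n$. Thus \eqref{Gcond} holds with $\sigma=2$, and Theorem \ref{lower} shows that (i) fails.
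\end{proof}

\section{Two classes of singular kernels}

We now match the two bounds for the kernels of Examples \ref{exF} and \ref{exL}. Let $\gamma>0$, and assume one of the following.

\medskip
\textbf{(H4.1)} We have $\frac12<\alpha<1$, $c(u)=\gamma u^{\alpha-1}/\Gamma(\alpha)$, and $a,b\le Cc$. In this case put
\[
\Psi(\ell)=\ell^{1/(2\alpha)},\qquad \mu_*(\tau)=\tau(2\gamma^2/\tau)^{1/(2\alpha)},\qquad \mu_0=0.
\]

\textbf{(H4.2)} We have $T<1$, $c=\gamma h$, $a\le Cc$ and $b\le c$. In this case put
\[
\Psi(\ell)=\frac{\ell}{\log^2(e^2+\ell)},\qquad \mu_*(\tau)=\mu_0=2\pi\gamma^2.
\]

In both cases $\mu_*(\tau)\to\mu_0$ as $\tau\to0$, and (H3.1) holds with the corresponding kernel $k$ of Example \ref{kernels}. Define $\Phi_\mu(x)=x\exp(\mu\Psi(\log^+x))$. The following theorem is the main result of the paper.

\begin{theorem}\label{main}
Let {\rm(H4.1)} or {\rm(H4.2)} hold.
\begin{itemize}
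\item[\rm(i)] Let $\mu>\mu_*(T)$, $g\in\cG(a,b,c)$ and $\E\Phi_\mu(N(\psi))<\infty$. Then \eqref{bsvie} has exactly one M-solution with the property that $\E\Phi_\nu(N(Y,Z))<\infty$ for some $\nu>\mu_0$.
\item[\rm(ii)] Let $0\le\mu<\mu_*(T)$. There is a free term $\psi$, constant in $t$, with $\E\Phi_\mu(N(\psi))<\infty$, such that \eqref{bsvie} with $g=c(s-t)|z_2|\mathbf e$ has no M-solution.
\end{itemize}
\end{theorem}

The proof of (i) needs two more lemmas. The function $\Psi$ is increasing and satisfies $\Psi(\ell+1)-\Psi(\ell)\le1$. The ratio $\ell/\Psi(\ell)$ increases to infinity, and $\sum_je^{-\e\Psi(j)}<\infty$ for every $\e>0$. For a random variable $\xi\ge0$, we write $\xi\in\mathcal T_\mu$ if
\begin{equation}\label{tail}
\P(\xi>e^\ell)\le Ce^{-\ell-\mu\Psi(\ell)},\qquad\ell\ge0.
\end{equation}
The class $\mathcal T_\mu$ is stable under finite sums and contains all nonnegative square integrable variables. If $\E\Phi_\mu(\xi)<\infty$, then $\xi\in\mathcal T_\mu$. Conversely, $\xi\in\mathcal T_\mu$ implies $\E\Phi_{\mu'}(\xi)<\infty$ for $\mu'<\mu$.

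Given $\nu>0$, put $q_j=j/(\nu\Psi(j))$ for $j\ge1$. This sequence increases to infinity, and $q_j=o(\Psi(j))$. Under (H4.1), the last relation uses $\alpha<1$. If $\xi\in\mathcal T_\mu$ and $q\in\{q_j,q_j+1\}$, then
\begin{equation}\label{piece}
e^j\,\P(\xi>e^{j-1})^{q/(q+1)}\le C\exp\Big(\frac{j-q\mu\Psi(j)}{q+1}\Big)=\exp\big((\nu-\mu+o(1))\Psi(j)\big).
\end{equation}

\begin{lemma}\label{sum}
Let $\nu>\mu_0$ and $\e>0$. Suppose that the random variables $\xi_j\ge0$ satisfy
\begin{equation}\label{decay}
\|\xi_j\|_{(q_j+1)}\le Ce^{-\e\Psi(j)},\qquad j\ge1.
\end{equation}
Then $\sum_j\xi_j\in\mathcal T_{\nu'}$ for some $\nu'>\mu_0$ that depends neither on the $\xi_j$ nor on $C$.
\end{lemma}

\begin{proof}
Fix $A\ge1$ and put $J=\lceil A\ell\rceil$. Apply Markov's inequality to $\sum_{j\le J}\xi_j$ in the norm $\|\cdot\|_{(q_J+1)}$, and to the rest of the sum in $L^1$. This gives
\[
\P\Big(\sum_j\xi_j>e^\ell\Big)\le Ce^{-\ell}\big(e^{-\ell/(q_J+1)}+e^{-\e\Psi(J)/2}\big).
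\]
Under (H4.1) take $A=1$. Then $\ell/(q_J+1)\sim\nu\Psi(\ell)$, so any positive $\nu'<\min(\nu,\e/2)$ works. Under (H4.2) we have $\ell/(q_J+1)\sim\nu\Psi(\ell)$ and $\Psi(J)\sim A\Psi(\ell)$ for every $A$. With $A\ge2\nu/\e$, any $\nu'\in(\mu_0,\nu)$ works.
\end{proof}

\begin{lemma}\label{trunc}
Let $0<\tau\le T$, $\mu>\mu_*(\tau)$, $g\in\cG(a,b,c)$ and $N(\psi)\in\mathcal T_\mu$. Suppose that $(g,\psi)$ is carried by an interval of length at most $\tau$. Put $\psi^{[j]}=\psi\one_{\{N(\psi)\le e^j\}}$. Then
\[
\xi_j=N\big(S_g\psi^{[j]}-S_g\psi^{[j-1]}\big)
\]
satisfies \eqref{decay} for some $\nu>\mu_0$ and $\e>0$ independent of $\psi$. The constant in \eqref{decay} depends on $\psi$ only through the constant in \eqref{tail}.
\end{lemma}

\begin{proof}
Any fixed finite set of indices is covered by Theorem \ref{WZ}. For large $j$ we apply Theorem \ref{upper} to the difference, with $q=q_j$. In both cases the last condition in \eqref{cond} holds with $\delta=e^{-Cq}$ for a large $C$, and then $k(\delta)\le e^{Cq}$. If $\beta\ge\beta_0$ satisfies the other two conditions, \eqref{est} and \eqref{piece} give
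\begin{equation}\label{total}
\|\xi_j\|_{(q_j+1)}\le\exp\big(\beta\tau+(\nu-\mu+o(1))\Psi(j)\big).
\end{equation}
It remains to choose $\nu$, $\sigma$ and $\beta$.

\emph{Case 1: {\rm(H4.1)}.} Take $\nu=\mu_*(\tau)/(2\alpha)$ and $\beta=\Lambda(\sigma q)$. By \eqref{LamF}, $q\le C\beta^{2\alpha-1}$. Since $2\alpha-1<1$,
\[
qB(u)-\beta u\le C(\beta u)^{2\alpha-1}-\beta u\le C.
\]
The middle integral in \eqref{cond} is therefore at most $C\int_0^Ta(u)e^{-\beta u/2}du$, which tends to $0$. Substituting $q=q_j$ in \eqref{LamF}, we find
\[
\beta\tau+\nu\Psi(j)=\Big(\sigma^{1/(2\alpha-1)}\Big(1-\frac1{2\alpha}\Big)+\frac1{2\alpha}\Big)\mu_*(\tau)\Psi(j).
\]
For $\sigma$ close to $1$, the coefficient of $\Psi(j)$ on the right is less than $\mu$. Then \eqref{total} gives \eqref{decay}.

\emph{Case 2: {\rm(H4.2)}.} Choose $\sigma>1$ and $\nu$ with $2\pi\gamma^2\sigma^2<\nu<\mu$, and put $\beta=\exp(\sigma\gamma\sqrt{2\pi q})$. By \eqref{LamL}, for large $q$ and all $\lambda\ge\beta$,
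\[
2\sigma q\lambda\hat k(\lambda)^2\le\frac{2\pi\sigma^2\gamma^2q}{\log^2\beta}=1.
\]
Hence $\Lambda(\sigma q)\le\beta$. Next, $B(u)\le\gamma^2/\log(1/u)$, so $qB(u)/2\le(\log\beta)/(2\pi)$ for $u\le\beta^{-1/2}$. Splitting the integral at this point and using the Cauchy--Schwarz inequality, we get
\[
\int_0^Ta(u)e^{qB(u)/2-\beta u}du\le C\beta^{\frac1{2\pi}-\frac12}+Ce^{Cq-\sqrt\beta}\longrightarrow0.
\]
Finally, for $q=q_j$ we have $\beta=(e^2+j)^{\sigma\gamma\sqrt{2\pi/\nu}}=o(\Psi(j))$. Again \eqref{total} gives \eqref{decay}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: existence.} Apply Lemma \ref{trunc} with $\tau=T$. The sequence $S_g\psi^{[j]}$ converges in $\cH^1$, and $\E N(\psi^{[j]}-\psi)\to0$. The limit $(Y,Z)$ is therefore an M-solution. It satisfies $N(Y,Z)\le N(S_g\psi^{[0]})+\sum_j\xi_j$, so Lemma \ref{sum} gives the asserted integrability.

\emph{Step 2: continuity at zero.} Let the pairs $(g,\psi_n)$ be carried by an interval of length at most $\tau$. Suppose that $N(\psi_n)\in L^2(\Omega)$, that $\sup_nN(\psi_n)\in\mathcal T_{\mu'}$ for some $\mu'>\mu_*(\tau)$, and that $N(\psi_n)\to0$ in probability. We claim that $S_g\psi_n\to0$ in $\cH^1$.

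For fixed $n$, Theorem \ref{WZ} gives $S_g\psi_n^{[j]}\to S_g\psi_n$ as $j\to\infty$. By Lemma \ref{trunc}, for every $J$,
\[
\E N(S_g\psi_n)\le\E N(S_g\psi_n^{[J]})+C\sum_{j>J}e^{-\e\Psi(j)},
\]
with $C$ independent of $n$. The first term tends to $0$ as $n\to\infty$, by bounded convergence and Theorem \ref{WZ}. Letting $J\to\infty$ proves the claim.

\emph{Step 3: uniqueness on a short interval.} Fix $\mu_1>\mu_0$. We show that there is $\tau>0$ with the following property. If $g\in\cG(a,b,c)$, the pair $(g,0)$ is carried by an interval of length at most $\tau$, and $(Y,Z)$ is an M-solution with $\psi=0$ and $N(Y,Z)\in\mathcal T_{\mu_1}$, then $(Y,Z)=0$.

For $j\ge0$ define the stopping times
\[
T_j=T\wedge\inf\Big\{r:\int_0^r\Big(|Y(s)|^2+\int_0^s|Z(t,s)|^2dt\Big)ds>e^{2j}\Big\}.
\]
Put $Y_j(s)=Y(s)\one_{\{s\le T_j\}}$, and $Z_j(t,s)=Z(t,s)\one_{\{s\le T_j\}}$ for $t<s$. For $s<t$, define $Z_j(t,s)$ from $Y_j(t)$ by \eqref{M}. Then $(Y_j,Z_j)\in\cH^2$. Hence $(Y_j,Z_j)=S_g\psi_j$, where $\psi_j=F_g(Y_j,Z_j)$ is given by \eqref{F}. The pair $(g,\psi_j)$ is carried by the same interval, since $Y(t)$ and $Z(t,\cdot)$ vanish outside it.

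The difference $Y_j-Y_{j-1}$ and the restriction of $Z_j-Z_{j-1}$ to $\{t<s\}$ have pathwise $L^2$-norms at most $e^j$. They vanish on $\{N(Y,Z)\le e^{j-1}\}$. By \eqref{bdg} and the Lipschitz property of $F_g$,
\[
\|N(Y_j-Y_{j-1},Z_j-Z_{j-1})\|_{(q)}+\|N(\psi_j-\psi_{j-1})\|_{(q)}\le Cq\,e^j\,\P\big(N(Y,Z)>e^{j-1}\big)^{q/(q+1)}.
\]
Take $\nu=(\mu_0+\mu_1)/2$ and $q=q_j+1$. By \eqref{piece}, both increments satisfy \eqref{decay} with $\e=(\mu_1-\nu)/2$.

This has two consequences. First, $(Y_j,Z_j)$ converges in $\cH^1$. The limit is $(Y,Z)$, because \eqref{M} determines $Z$ on $\{s<t\}$. Thus $\E N(\psi_j)\to0$. Second, Lemma \ref{sum} gives $\sup_jN(\psi_j)\in\mathcal T_{\nu'}$, where $\nu'>\mu_0$ does not depend on $g$, on $(Y,Z)$ or on the interval. Choose $\tau$ with $\mu_*(\tau)<\nu'$. Step 2 then shows that $(Y_j,Z_j)\to0$, so $(Y,Z)=0$.

\emph{Step 4: uniqueness on $[0,T]$.} Let $(Y,Z)$ be the difference of two M-solutions with the property in (i). It is an M-solution with zero free term for some $\bar g\in\cG(a,b,c)$, and $N(Y,Z)\in\mathcal T_{\mu_1}$ for some $\mu_1>\mu_0$. Take $\tau$ from Step 3.

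Suppose that $Y(t)$ and $Z(t,\cdot)$ vanish for almost all $t>t_1$, which is true for $t_1=T$. Put $I=[(t_1-\tau)^+,t_1]$. Then $(\one_I(t)Y(t),\one_I(t)Z(t,s))$ is an M-solution with zero free term and generator $\one_I(t)\bar g$. It vanishes by Step 3. After finitely many repetitions we reach $t_1=0$. This proves (i).

\emph{Step 5: non-existence.} We apply Theorem \ref{lower} with $G=\mu\Psi$. Under (H4.1) take $k=c$. The expression in \eqref{Gcond} then equals $\sigma^{1/(2\alpha)}\mu/\mu_*(T)$.

Under (H4.2), let $k$ be the kernel in \eqref{LamL}. For $\sigma>1$ and $n$ large enough, the kernel $\sigma^{-1}e^{-nu}k(u)\in\mathscr K$ lies below $c$ on $(0,T]$. Its Laplace transform is $\sigma^{-1}\hat k(\lambda+n)$. For this kernel, the argument of $G$ in \eqref{Gcond} is asymptotic to $\sigma^3T\lambda\log^2\lambda/(2\pi\gamma^2)$. The limit in \eqref{Gcond} is therefore $\sigma^3\mu/(2\pi\gamma^2)$.

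In both cases \eqref{Gcond} holds for $\sigma$ close to $1$. This proves (ii).
\end{proof}

\begin{remark}
Suppose that (H4.1) holds.
\begin{itemize}
\item[(i)] The threshold is determined by $T$ and the coefficient of $Z(s,t)$. The constants in the bounds for $a$ and $b$ play no role. If $g$ does not depend on $Z(s,t)$, then $\gamma$ may be taken arbitrarily small, and every $\mu>0$ suffices.
\item[(ii)] The exponent in Theorem \ref{upper} is asymptotically optimal. Let $C_q$ be the least constant such that $\|N(S_g\psi)\|_{(q+1)}\le C_q\|N(\psi)\|_{(q)}$ for all $g\in\cG(a,b,c)$ and all square integrable $\psi$. Then
\[
\log C_q\sim T\Big(1-\frac1{2\alpha}\Big)\Big(\frac{\gamma^2q}\alpha\Big)^{1/(2\alpha-1)}\qquad(q\to\infty).
\]
Indeed, the choices of $\beta$ and $\delta$ in the proof of Lemma \ref{trunc} give $\log C_q\le T\Lambda(\sigma q)+O(q)$. Lemma \ref{tube} with $\xi=\one_{A_\lambda}$ gives $C_q\ge\P(A_\lambda)^{1/q}(e^{\lambda T}-1)/(2\lambda T)$. Choosing for $\lambda$ the maximizer in the definition of $\Lambda(q/\sigma)$, we get $\log C_q\ge T\Lambda(q/\sigma)-O(\log q)$. Now use \eqref{LamF} and let $\sigma\to1$.
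\end{itemize}
\end{remark}

\section{Concluding remark}

Under (H4.1) and (H4.2), the square integrability required in \cite{WZ} can be replaced by an Orlicz condition weaker than every $L^p$ condition with $p>1$, and the threshold for its parameter is explicit. We have not decided solvability at $\mu=\mu_*(T)$, which for scalar BSDEs is the subject of \cite{FH}. We also do not claim uniqueness in all of $\cH^1$. Finally, our arguments use convolution bounds on the Lipschitz coefficients, so they do not give thresholds for the general non-convolution kernels of \cite{WZ}.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{det}]
Put $d(t)=\beta+\vartheta(t)^2$ and
\[
Af(t)=\int_t^TK(s-t)\,e^{-\int_t^sd}\,f(s)\,ds.
\]
The operator $J_0$, defined by setting $\eta=0$, equals $\vartheta A$.

\emph{Step 1: the operator $\vartheta^{1/2}A\vartheta^{1/2}$ has norm at most $r$ on $L^2(0,T)$.} Let $m$ be the representing measure of $K$. By monotone convergence we may assume that $m$ has compact support, and hence is finite. Let $f=\vartheta^{1/2}\varphi$ with $0\le\varphi\in L^2(0,T)$, and put
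\[
u_x(t)=\int_t^Te^{-x(s-t)-\int_t^sd}f(s)\,ds.
\]
These functions are uniformly bounded, and $Af=\int u_x\,m(dx)$. From $u_x'=(x+d)u_x-f$ and $u_x(T)=0$ we obtain
\[
\int_0^T(x+d)u_x^2\,dt\le\int_0^Tfu_x\,dt.
\]
By the Cauchy--Schwarz inequality and the hypothesis on $\hat K$,
\[
\vartheta(Af)^2\le\vartheta\hat K(d)\int(x+d)u_x^2\,m(dx)\le r\int(x+d)u_x^2\,m(dx).
\]
Integrating in $t$ gives $\|\vartheta^{1/2}Af\|_{L^2}^2\le r\int_0^T\varphi\,\vartheta^{1/2}Af\,dt$, which proves the claim.

\emph{Step 2: an $L^{4/3}$ bound on an interval.} Since $K$ is nonincreasing, the hypothesis with $x=u^{-1/2}$ gives
\[
uK(u)e^{-\beta u-1}\le\hat K(\beta+1/u)\le\sqrt u.
\]
So the kernel of $A$ is at most $e\,(s-t)^{-1/2}$. By the Hardy--Littlewood--Sobolev inequality \cite[Theorem 4.3]{LL}, convolution with $|u|^{-1/2}$ is bounded from $L^{4/3}(\mathbb R)$ to $L^4(\mathbb R)$. Thus $A:L^{4/3}\to L^4$ has norm at most an absolute constant.

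Let $I$ be an interval and $\vartheta_I=\vartheta\one_I$. Because $A$ is a Volterra operator,
\[
\one_IJ_0^n\one_I=\vartheta_I^{1/2}\big(\vartheta_I^{1/2}A\vartheta_I^{1/2}\big)^{n-1}\vartheta_I^{1/2}A\one_I.
\]
Multiplication by $\vartheta_I^{1/2}$ maps $L^4$ to $L^2$ and $L^2$ to $L^{4/3}$, each time with norm at most $\|\vartheta\|_{L^2(I)}^{1/2}$. By Step 1,
\begin{equation}\label{local}
\|\one_IJ_0^n\one_I\|_{L^{4/3}\to L^{4/3}}\le C\|\vartheta\|_{L^2(I)}\,r^{n-1},
\end{equation}
with an absolute constant $C$.

\emph{Step 3: summation over intervals.} Partition $[0,T]$ into the intervals
\[
I_i=\Big\{t:i\le\int_0^t\vartheta^2<i+1\Big\},\qquad i\ge0.
\]
The kernel of $J_\eta^n$ equals the nonnegative kernel of $J_0^n$ multiplied by $\exp(-\eta\int_t^s\vartheta^2)$. Apply \eqref{local} to $I_i\cup\dots\cup I_{i+l}$. For $l\ge0$ this gives
\[
\|\one_{I_i}J_\eta^n\one_{I_{i+l}}\|_{L^{4/3}\to L^{4/3}}\le Ce^{-\eta(l-1)}\sqrt{l+1}\;r^{n-1}.
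\]
The blocks with $l<0$ vanish. The right-hand side is summable in $l$, and Young's inequality for sequences completes the proof.
\end{proof}

\end{document}
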